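# The Bregman Extragradient Method Is Optimal up to Logarithms for Smooth Convex–Concave Problems on General Convex Sets in $L^p$, $2\le p<\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to a polylogarithmic factor, the best possible convergence rate for convex–concave saddle point problems with Lipschitz gradient in infinite-dimensional $L^p$ spaces, $2\le p<\infty$. The worst case is taken over convex feasible sets of a given radius. Convexity, concavity and smoothness are assumed on the feasible set, and all evaluations are made there. A self-adaptive Bregman extragradient method reaches a duality gap $O(n^{-2/p})$ in $n$ steps. We prove that no first-order method improves this rate by more than a power of $\log n$, even with randomization and any prescribed number of parallel evaluations per step. For $p=\infty$, there is no dimension-free polynomial rate. The hard problems are nonlinear games on a product of two simplices of exponentially large dimension.

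**Keywords:** equilibrium problem; saddle point; Bregman distance; extragradient method; parallel algorithm; oracle complexity

**MSC:** 65K15; 90C33; 90C47; 90C60

## 1. Introduction

Let $C$ be a nonempty, bounded, closed and convex subset of a real Banach space $E$, and put $\mathcal C=C\times C$. We study the problem

$$\min_{x\in C}\max_{y\in C}\Phi(x,y),\tag{1}$$

where $\Phi$ is convex in $x$ and concave in $y$. Writing $F=(\nabla_x\Phi,-\nabla_y\Phi)$, this is the equilibrium problem [1] for the monotone bifunction $g(\mathbf a,\mathbf b)=\langle F(\mathbf a),\mathbf b-\mathbf a\rangle$ on $\mathcal C$. Accuracy is measured by

$$\operatorname{Gap}(x,y)=\sup_{y'\in C}\Phi(x,y')-\inf_{x'\in C}\Phi(x',y).$$

Korpelevich [2] introduced the extragradient method for such problems. In 2004, Nemirovski [3] replaced the Euclidean distance by a Bregman distance $D_f$ and obtained the Mirror-Prox method:

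$$\begin{cases}\mathbf b_k=\operatorname{argmin}\{g(\mathbf a_k,\mathbf c)+\Gamma_kD_f(\mathbf c,\mathbf a_k):\mathbf c\in\mathcal C\},\\ \mathbf a_{k+1}=\operatorname{argmin}\{g(\mathbf b_k,\mathbf c)+\Gamma_kD_f(\mathbf c,\mathbf a_k):\mathbf c\in\mathcal C\}.\end{cases}\tag{2}$$

He proved the rate $O(1/n)$ when $F$ is Lipschitz and $f$ is strongly convex. Adaptive versions appear in [4,5].

Eskandani et al. [6] developed hybrid schemes of this type in reflexive Banach spaces. Bokodisa, Jolaoso and Aphane [7] proposed a parallel scheme with self-adaptive stepsizes, and observed numerically that the choice of $f$ affects the number of iterations. This raises the question behind the present paper: how much speed can the Bregman function, the stepsizes and parallel evaluations provide in a Banach space?

In $L^p$ with $p>2$, the natural choice $f=\|\cdot\|^p/p$ is not strongly convex, and the analysis of (2) gives only $O(n^{-2/p})$. The known lower bounds are much smaller. Linear and bilinear problems give the order $1/n$ in Hilbert spaces [8,9]. For smooth convex minimization in $\ell_p$, Guzmán and Nemirovski [10] obtained the order $n^{-1-2/p}$, and parallel randomized methods were treated in [11].

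More recently, Loginov et al. [12] studied Euclidean smoothness on $\ell_1$ balls, and Li et al. [13] proved higher-order lower bounds for (1) on Euclidean balls. As noted in [13], a lower bound for general monotone operators does not give one for the smaller convex–concave class. We know of no published lower bound for smooth problems (1) in $L^p$, $2<p<\infty$, of larger order than $1/n$.

We close this gap. Suppose that $F$ is $L$-Lipschitz on $\mathcal C$, that $\mathcal C$ lies in a ball of radius $R$, and that evaluations are made in $\mathcal C$. In the worst case over $C$ and $\Phi$, the optimal expected gap after $n$ rounds lies between

$$\frac{LR^2}{c\,n^{2/p}(\log n)^{c}}\qquad\text{and}\qquad \frac{96\,LR^2}{n^{2/p}},$$

where $c$ is an absolute constant. The upper bound is a standard argument. The lower bound is our contribution, and it also holds for $p=\infty$.

Revealing one coordinate per evaluation is a classical device [14,15], and hiding coordinates at random from parallel queries follows [11]. The new ingredient is a convex–concave function on monotone sequences of length $N$ that reveals one coordinate at a time, although its gradient is Lipschitz from $\ell_\infty$ to $\ell_1$ with a constant polylogarithmic in $N$.

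## 2. Preliminaries

We give $E\times E$ the $\ell_p$-sum norm. Let $\mathcal S(C,L)$ be the class of functions $\Phi$ satisfying:

- **A1.** $\Phi$ is continuously differentiable on an open set containing $\mathcal C$.
- **A2.** $\Phi(\cdot,y)$ is convex on $C$ and $\Phi(x,\cdot)$ is concave on $C$, for all $x,y\in C$.
- **A3.** $\|F(\mathbf a)-F(\mathbf b)\|_*\le L\|\mathbf a-\mathbf b\|$ for all $\mathbf a,\mathbf b\in\mathcal C$.

**Definition 1.** An *$(n,M)$-method* knows $C$ and $L$. In each of $n$ rounds, it selects at most $M$ points of $\mathcal C$ and receives $\Phi$ and $F$ at these points. It then outputs a point of $\mathcal C$. Its choices may be arbitrary measurable functions of earlier answers and of a random seed.

The Bregman distance of a differentiable convex function $f$ is
$$D_f(\mathbf a,\mathbf b)=f(\mathbf a)-f(\mathbf b)-\langle\nabla f(\mathbf b),\mathbf a-\mathbf b\rangle.$$
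For $f=\|\cdot\|^p/p$ on $L^p$, $2\le p<\infty$, and $\|\mathbf a\|,\|\mathbf b\|\le R$, we have

$$\frac{2^{2-p}}{p}\|\mathbf a-\mathbf b\|^p\le D_f(\mathbf a,\mathbf b)\le 2R^p.\tag{3}$$

The left inequality follows by integrating $\langle\nabla f(\mathbf a)-\nabla f(\mathbf b),\mathbf a-\mathbf b\rangle\ge2^{2-p}\|\mathbf a-\mathbf b\|^p$, and the right one from Hölder's inequality.

**Lemma 1** (three-point inequality, see [3])**.** *If $\Gamma\ge0$ and $\mathbf b$ minimizes $\langle\xi,\cdot\rangle+\Gamma D_f(\cdot,\mathbf a)$ on $\mathcal C$, then*
$$\langle\xi,\mathbf b-\mathbf c\rangle\le\Gamma\,[D_f(\mathbf c,\mathbf a)-D_f(\mathbf c,\mathbf b)-D_f(\mathbf b,\mathbf a)]\qquad\forall\,\mathbf c\in\mathcal C.$$

**Lemma 2** (Hardy's inequality [16])**.** *For nonnegative $\rho\in L^2(0,1)$,*
$$\int_0^1\Big(\frac1t\int_0^t\rho\Big)^2dt\le4\int_0^1\rho^2.$$

**Lemma 3** (Maurey–Pisier [17])**.** *Let $q_0$ be the supremum of the Rademacher types of an infinite-dimensional Banach space. For every $d$, the space contains a 2-isomorphic copy of $\ell_{q_0}^d$.*

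Below, $c$ denotes a positive absolute constant whose value may change, and constants in $O(\cdot)$ are absolute. Dots denote derivatives along a line.

## 3. Results

We first describe the method. Let $E=L^p$, $2\le p<\infty$, let $f=\|\cdot\|^p/p$, and let $\mathcal C$ lie in the ball of radius $R$ about the origin.

---

**Algorithm 1** Self-adaptive Bregman extragradient method.

**Step 0.** Choose $\mathbf a_1\in\mathcal C$. Set $\Gamma_1=0$ and $k=1$.

**Step 1.** Compute $\mathbf b_k$ and $\mathbf a_{k+1}$ by (2), taking any minimizers.

**Step 2.** Put
$$\epsilon_k=\langle F(\mathbf b_k)-F(\mathbf a_k),\mathbf b_k-\mathbf a_{k+1}\rangle-\Gamma_k[D_f(\mathbf b_k,\mathbf a_k)+D_f(\mathbf a_{k+1},\mathbf b_k)]$$
and $\Gamma_{k+1}=\Gamma_k+\max\{\epsilon_k,0\}/(2R^p)$.

**Step 3.** If $k=n$, output $\bar{\mathbf b}_n=\frac1n\sum_{k\le n}\mathbf b_k$. Otherwise, increase $k$ by one and return to Step 1.

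---

Three comments place the results in context.

(i) Algorithm 1 is Mirror-Prox with a stepsize rule modeled on AdaHedge [18]. Like the method of [7], it needs no Lipschitz constant.

(ii) The lower bound covers every method in Definition 1. Such a method may change its Bregman function, use inertia or hybrid projections, and store its entire history.

(iii) The feasible set is part of the construction. We make no lower bound claim for balls or boxes, or for functions required to be convex–concave on the whole space.

**Lemma 4.** *For $\Phi\in\mathcal S(C,L)$, Algorithm 1 satisfies $\operatorname{Gap}(\bar{\mathbf b}_n)\le32LR^2n^{-2/p}$.*

**Proof.** The minimizers exist by weak compactness. Two applications of Lemma 1 give
$$\langle F(\mathbf b_k),\mathbf b_k-\mathbf c\rangle\le\Gamma_k[D_f(\mathbf c,\mathbf a_k)-D_f(\mathbf c,\mathbf a_{k+1})]+\epsilon_k.$$
Since $\Gamma_k$ is nondecreasing, summation, (3) and A2 yield $n\operatorname{Gap}(\bar{\mathbf b}_n)\le4R^p\Gamma_{n+1}$.

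Put $\kappa=2^{2-p}/p$ and $\varrho^p=2R^p/(\kappa n)$. With $t=\max\{\|\mathbf b_k-\mathbf a_k\|,\|\mathbf b_k-\mathbf a_{k+1}\|\}\le2R$, we have $\epsilon_k\le Lt^2-\kappa\Gamma_kt^p$. Thus $\epsilon_k\le4LR^2$ always, and $\epsilon_k\le L\varrho^2$ once $\Gamma_k\ge L\varrho^{2-p}/\kappa$. Hence
$$2R^p\Gamma_{n+1}\le2nL\varrho^2+4LR^2.$$
The claim follows from $\varrho^2\le6R^2n^{-2/p}$. ∎

We turn to the lower bound. Its model is the game in which each player names a number and the larger number wins. A mixed strategy is a nonincreasing sequence of tail probabilities. The gradient of this game has a large Lipschitz constant, because the payoff resolves the order of neighboring numbers even where both sequences barely change.

We add small terms, indexed by dyadic intervals, that cancel the Hessian in those places and preserve convexity and concavity. They are built from the following function.

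Let $\chi(t)=\max\{1-4t,0\}^4$. For $X,Y>0$ and $U,W\ge0$, put
$$Z=X+Y,\quad r=Y/Z,\quad t=U/Z,\quad s=W/Z,\quad\Delta=1+t+s.$$
Given a smooth function $\lambda=\lambda(Z)$, define

$$\psi_\lambda(X,U,Y,W)=\frac{XW-YU}{\Delta}+\chi(t)\chi(s)\Big(\frac{XW^2-YU^2}{Z}+\lambda UW\Big).\tag{4}$$

Its Taylor polynomial of degree two in $(U,W)$ is

$$XW-YU+(2r-1+\lambda)UW.\tag{5}$$

**Lemma 5.** *There is an absolute constant $\lambda_*\in(0,1)$ with the following property. Suppose that $|\lambda|+|Z\lambda'|+|Z^2\lambda''|\le\lambda_*$. Along any line on which only $X$ and $U$ vary,*
$$\ddot\psi_\lambda\ge\frac{s+r\min\{1,t\}}{8\Delta^3}\,\sigma^2-c\,s\dot X^2\,\mathbf 1_{\{t+s\le1\}},\qquad \sigma:=\dot U-(t+s)\dot X.$$

**Proof.** The first term of (4) equals $(Y+W)Z^2/(Z+U+W)-YZ$. Its first and second derivatives are

$$Z\,\frac{r+s}{\Delta}\Big(\dot X-\frac\sigma\Delta\Big)-Zr\dot X\qquad\text{and}\qquad\frac{2(r+s)}{\Delta^3}\sigma^2.\tag{6}$$

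This proves the claim when $\max\{t,s\}\ge1/4$.

Let $t,s<1/4$, and put $\sigma_0=\dot U-t\dot X=\sigma+s\dot X$ and $\chi_i(t)=t^i\chi(t)$. The remaining part of (4) is
$$-Y\chi(s)\,Z\chi_2(t)+\frac{XW^2}{Z}\chi(s)\chi(t)+\lambda W\chi(s)\,Z\chi_1(t).$$
We have $\dot t=\sigma_0/Z$, $\ddot t=-2\sigma_0\dot X/Z^2$, $\dot s=-s\dot X/Z$ and $\ddot s=2s\dot X^2/Z^2$. The second derivative of this part is therefore
$$\chi(s)\big[-r\chi_2''(t)+(1-r)s^2\chi''(t)+\lambda s\chi_1''(t)\big]\sigma_0^2+O(s)\big(|\sigma_0\dot X|+\dot X^2\big).$$

Here $\chi''\ge0$ and $\chi(s)\le(1+s)^{-4}$. With $a=4t$,
$$\chi_2''(t)=2(1-a)\big[1-a(11-25a+15a^2)\big]\le2(1-4t).$$
In (6), we use $\sigma^2\ge\sigma_0^2/(1+s)-s\dot X^2$ and
$$\frac{2}{\Delta^3(1+s)}\ge\max\Big\{\frac{2(1-3t)}{(1+s)^4},\ \frac25\Big\}.$$
For small $\lambda_*$, the total coefficient of $\sigma_0^2$ is then at least $(s+rt)/3$. Young's inequality gives $\ddot\psi_\lambda\ge\frac14(s+rt)\sigma_0^2-cs\dot X^2$. Finally, $\sigma_0^2\ge\frac12\sigma^2-s^2\dot X^2$. ∎

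We now assemble the game. Let $\beta\in(0,1)$ be a small absolute constant, to be fixed in Lemma 9. Let $K$ be an integer exceeding a sufficiently large absolute constant, and put
$$N=2^K,\qquad\tau=N^{-1/\beta},\qquad\alpha=K^{-1},\qquad\delta=K^{-4}.$$
The notation $A\lesssim B$ means $A\le cK^cB$. Let $\mathcal D\subset\mathbb R^{N-1}$ be the set of sequences
$$1=x_0\ge x_1\ge\dots\ge x_{N-1}\ge x_N=\tau.$$
For $x,y\in\mathcal D$, write $z_j=x_j+y_j$ and $r_j=y_j/z_j$.

The letter $I$ ranges over the dyadic subintervals of $[0,N]$ of length $2^k$, $0\le k\le K$. Intervals of length one are *leaves*. Every other $I$ has a left half $I'$ and a right half $I''$. The subscripts $-,\circ,+$ refer to the left endpoint, midpoint and right endpoint. The set of these indices is $\partial I$, with the midpoint omitted for leaves. Put
$$u_I=x_--x_+,\quad w_I=y_--y_+,\quad m_I=u_I+w_I,\quad v=v_I=z_+/z_-,\quad\mu_I=(1-v^2)^3.$$
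Since $1-v\le\log(z_-/z_+)$, telescoping at each length gives

$$\sum_I(1-v_I)\le(K+1)\log(1/\tau)\le cK^2.\tag{7}$$

Call $I$ *small* if $m_I\le K^{-3}z_+$, and *large* otherwise. Subintervals of a small interval are small, and $z_j$ varies on it by a factor less than two. The interval $[0,N]$ is large. By (7), the number of large intervals is $\lesssim1$. So is the number of maximal small intervals, since their parents are large.

Define $G$ by $G''(z)=\log(4/z)$ and $G(0)=G'(0)=0$. The basic payoff is
$$\Psi^0=\sum_{I\text{ leaf}}T_I,\qquad T_I=G(x_-+y_+)-G(x_++y_-).$$

Next, set $a_0=b_0=c_0K$, $e_0=\delta a_0$ and, for $1\le k\le K$,
$$a_k=\frac{b_{k-1}}{(1-\alpha)^2},\qquad b_k=(1+\alpha^2)a_k,\qquad e_k=e_{k-1}+(1+\alpha)\delta a_k,$$
$$\lambda_k(Z)=\frac{G''(Z/\delta)-e_{k-1}}{(1-\alpha^2)a_k}.$$
Then $a_0\le a_k\le b_k\le27a_0$ and $e_k\le1$. We fix the absolute constant $c_0\ge8$ so large that every $\lambda_k$ satisfies the hypothesis of Lemma 5 on $[2\tau\delta,2\delta]$.

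For each $I$, put $X=\delta x_+$ and $Y=\delta y_+$. A leaf has one pair $(U_1,W_1)=(u_I,w_I)$, and we set $\Xi_I=a_0\psi_0(X,U_1,Y,W_1)$. An interval of length $2^k>1$ has two pairs,
$$(U_1,W_1)=(u_{I'}+\alpha u_{I''},\ w_{I''}+\alpha w_{I'}),\qquad(U_2,W_2)=(u_{I''}+\alpha u_{I'},\ w_{I'}+\alpha w_{I''}),$$
and we set
$$\Xi_I=a_k\big[\psi_{-\lambda_k}(X,U_1,Y,W_1)+\psi_{\lambda_k}(X,U_2,Y,W_2)\big].$$
We write $t_i,s_i,\Delta_i,\sigma_i$ for the quantities of Lemma 5 belonging to the $i$th pair. In all cases,

$$\alpha u_I\le U_i\le u_I,\qquad\alpha w_I\le W_i\le w_I,\qquad 1/v\le\Delta_i\le1/(\delta v).\tag{8}$$

Finally, let $\Omega_j=z_j^2\phi(r_j)$, where $\phi(r)=1-2r-(1-r)^{2+\alpha}+r^{2+\alpha}$, and define

$$\Psi=\Psi^0+\sum_I\Xi_I+K^{-14}\sum_I\mu_I(\Omega_-+\Omega_+)+N^{-2}\sum_{j}(x_j^2-y_j^2).\tag{9}$$

The last two sums supply extra curvature for Lemma 8. The function $\Psi$ is of class $C^2$ near $\mathcal D\times\mathcal D$. Moreover, $\Psi(y,x)=-\Psi(x,y)$. Indeed, $\phi(1-r)=-\phi(r)$, exchanging the players turns $(U_1,W_1)$ into $(W_2,U_2)$, and $\psi_\lambda(Y,W,X,U)=-\psi_{-\lambda}(X,U,Y,W)$.

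**Lemma 6.** *On $\mathcal D\times\mathcal D$, we have $|\Psi-\Psi^0|\le cK^{-2}$ and $\|\nabla^2\Psi\|_{\ell_\infty\to\ell_1}\lesssim1$.*

**Proof.** Since $|\psi_\lambda|\le cZ(U+W)$, we have $\sum_I|\Xi_I|\le cK\delta\sum_Im_I\le cK^{-2}$. With (7), this proves the first estimate.

For $I$ of length $2^k$, put
$$B_I=x_+w_I-y_+u_I,\qquad S_I=T_I+e_kB_I+b_k(2r_--1)u_Iw_I,$$
$$\Theta_I=\begin{cases}\Xi_I+T_I-S_I,&k=0,\\ \Xi_I+S_{I'}+S_{I''}-S_I,&k\ge1.\end{cases}$$
For every dyadic interval $J$, telescoping gives

$$\sum_{I\subseteq J,\ I\text{ leaf}}T_I+\sum_{I\subseteq J}\Xi_I=S_J+\sum_{I\subseteq J}\Theta_I.\tag{10}$$

We claim that, for fixed $(x_+,y_+)$, the Taylor polynomial of $\Theta_I$ of degree two in the increments vanishes. For leaves, this follows from (5). For $k\ge1$, let $\mathcal R=u_{I'}w_{I''}-u_{I''}w_{I'}$. Direct expansion gives
$$\begin{aligned}
T_{I'}+T_{I''}-T_I&=G''(z_+)\mathcal R+O(m_I^3/z_+),\\
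B_{I'}+B_{I''}-B_I&=-\mathcal R,\\
U_1W_1-U_2W_2&=(1-\alpha^2)\mathcal R,\\
U_1W_1+U_2W_2&=(1+\alpha^2)u_Iw_I-(1-\alpha)^2(u_{I'}w_{I'}+u_{I''}w_{I''}).
\end{aligned}$$
Also, $\sum_i(XW_i-YU_i)=(1+\alpha)\delta B_I$. By (5) and the recursions for $a_k,b_k,e_k$, the Taylor polynomial is
$$\big[G''(z_+)-e_{k-1}-(1-\alpha^2)a_k\lambda_k\big]\mathcal R=0.$$

The function $\Theta_I$ depends on at most six coordinates. Its second derivatives are $\lesssim1$, and its third derivatives are $\lesssim1/z_+$. For the terms $S$, this follows from their formulas. For $\psi_\lambda$, note that its first term is smooth and homogeneous of degree two on the nonnegative orthant minus the origin, while its second term vanishes unless $U,W\le Z/4$.

By the claim, the Hessian of $\Theta_I$ vanishes when $m_I=0$. Scaling the increments to zero therefore gives

$$\|\nabla^2\Theta_I\|\lesssim\min\{1,m_I/z_+\}\le2(1-v_I).\tag{11}$$

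The Hessian of $\mu_I(\Omega_-+\Omega_+)$ has norm at most $c(1-v_I)$, and that of the last term of (9) has norm at most $4/N$. Now apply (10) with $J=[0,N]$ and sum using (7). ∎

In the next two lemmas, dots denote derivatives in the direction $(h,0)$, where $h_0=h_N=0$. We write $|h|_I^2=\sum_{l\in\partial I}h_l^2$ and $\omega_I=h_+-vh_-$.

**Lemma 7.** *At every point of $\mathcal D\times\mathcal D$, we have $\ddot\Psi\ge0$. More precisely, each of the following quantities is $\lesssim\ddot\Psi$:*

$$\mathcal M:=\sum_{j=1}^{N-1}h_j^2\log\frac{x_j+y_{j-1}}{x_j+y_{j+1}},\qquad N^{-2}\sum_jh_j^2,\tag{12}$$

$$\sum_{I\text{ small}}\frac{w_I}{z_+}|h|_I^2,\tag{13}$$

$$\sum_I(1-v)\,r_-\Big(\omega_I^2+v^2\sum_i\sigma_i^2\Big),\tag{14}$$

$$\sum_I\mu_I\sum_{l\in\partial I}r_l^2h_l^2.\tag{15}$$

**Proof.** Put
$$P_I=\sum_i\frac{s_i+r_+\min\{1,t_i\}}{\Delta_i^3}\sigma_i^2,\qquad P=\sum_IP_I,\qquad\mathcal E=\sum_{I\text{ small}}\frac{w_I}{z_+}h_+^2.$$
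Differentiation gives $\ddot\Psi^0=\mathcal M$. By (8), the inequality $t_i+s_i\le1$ forces $I$ to be small. Since $s_i\dot X^2\le\delta w_Ih_+^2/z_+$, Lemma 5 yields

$$\ddot\Psi^0+\sum_I\ddot\Xi_I\ge\mathcal M+P-cK^{-3}\mathcal E.\tag{16}$$

*Step 1: absorbing $\mathcal E$.* If $I$ is small, then $t_i+s_i\le K$ and $s_i\ge K^3w_I/z_+$. Hence $w_I\sigma_i^2/z_+\le8P_I$ and $|\dot U_i|\le|\sigma_i|+K^{-3}|h_+|$. For $l\in\partial I$, we have $|h_l-h_+|\le c\sum_i|\dot U_i|$, so

$$\frac{w_I}{z_+}(h_l-h_+)^2\le cP_I+cK^{-6}\frac{w_I}{z_+}h_+^2.\tag{17}$$

Let $[j-1,j]$ be a leaf in a small interval $I$. Then $h_{I,+}-h_j$ is the sum of $h_{J,+}-h_{J,\circ}$ over those $J\subseteq I$ whose left half contains this leaf. Thus
$$h_{I,+}^2\le(K+1)\Big(h_j^2+\sum_J(h_{J,+}-h_{J,\circ})^2\Big).$$
Multiply by $(y_{j-1}-y_j)/z_{I,+}$, sum over the leaves of $I$, and then sum over all small $I$. Each interval has at most $K$ ancestors, and $z$ varies by a factor less than two on $I$. Using (17) and $a\le2\log(1+a)$ for $0\le a\le1$, we obtain
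$$\mathcal E\le cK^2(\mathcal M+P+K^{-6}\mathcal E).$$
Consequently, $\mathcal E\le cK^2(\mathcal M+P)$, and the right side of (16) is at least $\frac12(\mathcal M+P)$. By (17), the quantity (13) is $\lesssim\mathcal M+P$.

*Step 2: the quantity (14).* We have $(1-v)y_-\le2w_I+y_+\min\{1,u_I/z_+\}$. By (8), it follows that
$$v\,(s_i+r_+\min\{1,t_i\})\ge\tfrac12(1-v)r_-.$$
Moreover, $\sum_i\sigma_i$ equals $-\omega_I/v$ for a leaf and $-(1+\alpha)\omega_I/v$ otherwise. Using (8) again,

$$(1-v)\,r_-\Big(\omega_I^2+v^2\sum_i\sigma_i^2\Big)\le cK^{12}P_I.\tag{18}$$

*Step 3: the terms $\mu_I\Omega_\pm$.* Let $\Omega(x,y)=z^2\phi(r)$, where $z=x+y$ and $r=y/z$. Since $\phi(0)=0$ and $|\phi'|,|\phi''|\le c$,

$$|\Omega|\le cz^2r,\qquad|\Omega_x|\le czr,\qquad|\Omega_x-\Omega/z|\le czr^2.\tag{19}$$

Furthermore, $\Omega_{xx}=2\phi-2r\phi'+r^2\phi''$ vanishes at $r=0$. Its derivative in $r$ is $r^2\phi'''\ge\alpha(2+\alpha)r^{1+\alpha}$. Hence $\Omega_{xx}\ge\alpha r^{2+\alpha}$.

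Regard $\mu=\mu_I$ as a function of $v$. We have $\dot v=\omega_I/z_-$ and $\ddot v=-2\omega_Ih_-/z_-^2$. For either endpoint $l$, the second derivative of $\mu\Omega_l$ is
$$\mu\Omega_{xx}h_l^2+\mu''\Omega\frac{\omega_I^2}{z_-^2}+2\mu'\frac{\omega_I}{z_-}\Big(\Omega_xh_l-\Omega\frac{h_-}{z_-}\Big),$$
with $\Omega$ evaluated at $(x_l,y_l)$. For $l=+$, substitute $h_-/z_-=(h_+-\omega_I)/z_+$. Each of $|\mu'|$, $|\mu''|$ and $\mu'^2/\mu$ is at most $c(1-v)$, and $z_lr_l\le z_-r_-$. By (19) and Young's inequality, the expression is at least
$$\tfrac\alpha2\,\mu\,r_l^{2+\alpha}h_l^2-cK(1-v)r_-\omega_I^2.$$
After multiplication by $K^{-14}$, the negative terms sum to at most $P/4$, by (18). Therefore,
$$\ddot\Psi\ge\tfrac14(\mathcal M+P)+\tfrac12K^{-15}\sum_I\mu_I\sum_{l=\pm}r_l^{2+\alpha}h_l^2+2N^{-2}\sum_jh_j^2.$$

This bounds (12)–(14). It also bounds the endpoint terms of (15), because $r^2\le2r^{2+\alpha}+N^{-2}$ and each index is an endpoint of at most $2K+2$ intervals. The midpoint terms follow from $\mu_I\le c\max\{\mu_{I'},\mu_{I''}\}$. ∎

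For $1\le j\le N$, let $\Psi_j(x,y)$ be the value of $\Psi$ after all $x_l,y_l$ with $l>j$ have been replaced by $\tau$. Each $\Psi_j$ is antisymmetric and convex–concave, and $\Psi_N=\Psi$.

**Lemma 8.** *There is $\Lambda$ with $1\le\Lambda\lesssim1$ such that, on $\mathcal D\times\mathcal D$ and for $j<k$,*

$$|\dot\Psi_k-\dot\Psi_j|\le\Lambda z_j\big(\ddot\Psi_j^{1/2}+\ddot\Psi_k^{1/2}\big),\tag{20}$$

$$\|\nabla\Psi_k-\nabla\Psi_j\|_1\le\Lambda z_j,\qquad|\Psi_k-\Psi_j|\le\Lambda z_j^2.\tag{21}$$

**Proof.** We treat the four parts of (9) separately. Lemma 7 is applied at each of the two truncated points, with $h$ truncated accordingly.

*Step 1: the terms $\Xi_I$.* Divide them into groups. Each large interval forms one group, and each maximal small interval forms one group together with its subintervals. We claim that the derivative of a group has absolute value $\lesssim z_+\ddot\Psi^{1/2}$, where $z_+$ belongs to the defining interval.

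If $I$ is large, only the first term of (4) is present. By (6) and (8),
$$|\dot\Xi_I|\lesssim z_+\Big(r_-|h_+|+r_-v\sum_i|\sigma_i|+r_+|h_+|\Big).$$
Here $1-v\gtrsim1$, $\mu_I\gtrsim1$ and $|h_+|\le|\omega_I|+|h_-|$. The claim follows from (14) and (15).

Let $I$ be small, of length $2^\ell$. When $w_I=0$, the terms $T$ cancel in $\Theta_I$, and the terms $B$ cancel the linear part of $\Xi_I$. What remains is
$$\Theta_I=a_\ell YZ\sum_it_i^2\Big(\frac1{1+t_i}-\chi(t_i)\Big),$$
whose gradient in $x$ is $\lesssim y_+(u_I/z_+)^2$. By (11), moving $y_-$ and $y_\circ$ to $y_+$ changes the gradient by $\lesssim w_I$. Thus, in general,
$$|\dot\Theta_I|\lesssim z_+\Big(\frac{w_I}{z_+}+r_+(1-v)^2\Big)|h|_I.$$
On a small interval, $w_I/z_+\le2(1-v)$ and $r_+\le2r_l$ for $l\in\partial I$. The Cauchy–Schwarz inequality, (7), (13) and (15) give

$$\sum_{I\text{ small}}\Big(\frac{w_I}{z_+}+r_+(1-v)^2\Big)|h|_I\lesssim\ddot\Psi^{1/2}.\tag{22}$$

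For a maximal small interval $J$, use (10). The derivatives of $T_J-\sum_{I\subseteq J,\,I\text{ leaf}}T_I$ and of $(2r_--1)u_Jw_J$ are $\lesssim\sum_{I\subseteq J}w_I|h|_I$. Also,
$$|\dot B_J|=|y_-h_+-y_+h_-|\le w_J|h_+|+2z_+(r_+|h_+|+r_-|h_-|).$$
The endpoints of $J$ belong to $\partial I$ for its large parent $I$. Hence (15) and (22) prove the claim.

Now compare the two truncations. Groups with $z_+>2z_j$ are the same for both. Indeed, their intervals end before $j$, and a parent of such an interval that ends after $j$ is large for both truncations. These groups cancel. The number of other groups is $\lesssim1$, and each has $z_+\le2z_j$, as required.

*Step 2: the terms $\mu_I\Omega_l$.* Intervals ending at or before $j$ cancel. For the others, $z_+\le z_j$, and the derivative is $\mu\Omega_xh_l+\mu'\Omega\,\omega_I/z_-$.

Since $|\mu'|\le cv(1-v)^2$, the second summand is bounded by $cz_j(1-v)r_-|\omega_I|$. The first is bounded by $cz_j\mu r_l|h_l|$ if $z_l\le2z_j$.

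If $z_l>2z_j$, then $l$ is the left endpoint and is unaffected by either truncation. Both values of $\mu$ then exceed $1/3$, and they differ by at most $3z_j/z_l$. So the difference of the first summands satisfies the same bound. Sum by Cauchy–Schwarz, using (7), (14) and (15).

*Step 3: the remaining terms.* The coefficient of $h_l$ in $\dot\Psi^0$ is
$$G'(x_l+y_{l+1})-G'(x_l+y_{l-1}).$$
For $l<j$, these coefficients cancel. For $l>j$, they occur only in $\dot\Psi_k$ and have absolute value $\lesssim y_{l-1}-y_{l+1}$. The corresponding weight in $\mathcal M$ is at least $(y_{l-1}-y_{l+1})/z_j$, so their total contribution is $\lesssim z_j\mathcal M^{1/2}$.

For $l=j$, the two coefficients differ by $\lesssim y_j-\tau$. The weight of $h_j^2$ in $\mathcal M$ at the $j$th truncation is at least $(y_j-\tau)/z_j$, which gives the same bound. The last sum in (9) contributes at most $2z_jN^{-2}\sum_{j<l\le k}|h_l|$, which is controlled by (12). This proves (20).

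The gradient estimate in (21) follows from (20), Lemma 6 and antisymmetry. For the other estimate, integrate along the segment from $(x,y)$ to its $j$th truncation. This segment has $\ell_\infty$-length at most $z_j$, it leaves $z_j$ fixed, and $\Psi_k=\Psi_j$ at its end. ∎

We next make the function exactly independent of the coordinates that have not been reached. To do so, we average the truncations over a stopping index whose law depends on $(x,y)$.

**Lemma 9.** *For a suitable absolute constant $\beta$, there is a function $\Phi_N$, of class $C^2$ near $\mathcal D\times\mathcal D$, such that on this set:*

*(a) $\Phi_N$ is antisymmetric and convex–concave;*

*(b) $\|\nabla^2\Phi_N\|_{\ell_\infty\to\ell_1}\lesssim1$;*

*(c) for each $j$, there is a function $\Phi^{[j]}$ of $(x_l,y_l)_{l\le j}$ alone that agrees with $\Phi_N$ near every point with $z_j<4\tau$;*

*(d) if $z_{N-1}<4\tau$, then $\Phi_N(x,\mathbf 1)-\Phi_N(\mathbf 1,y)\ge1$, where $\mathbf 1=(1,\dots,1)\in\mathbb R^{N-1}$.*

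**Proof.** Fix a smooth function $H$ with $H=0$ on $(-\infty,0]$, $H(t)\ge t-1$, $0\le H'\le1$ and bounded $H''$. Put
$$\theta_j=\operatorname{sech}^2\Big(\beta H\big(\log\tfrac{z_j}{4\tau}\big)\Big),\qquad\eta_j=\prod_{1\le l<j}(1-\theta_l),\qquad\pi_j=\eta_j\theta_j.$$
Then $\theta_j=1$ when $z_j\le4\tau$. In particular, $\theta_N=1$ and $\sum_j\pi_j=1$. Along every line,

$$|\dot\theta_j|\le2\beta\,\theta_j\sqrt{1-\theta_j}\,\frac{|\dot z_j|}{z_j},\qquad|\ddot\theta_j|\le c\beta\,\theta_j\frac{\dot z_j^2}{z_j^2}.\tag{23}$$

Define
$$V_j=\Psi_j+\Lambda^2(x_j^2-y_j^2),\qquad\Phi_N=\sum_{j=1}^N\pi_jV_j.$$
Antisymmetry is immediate, and (c) holds with $\Phi^{[j]}=\sum_{l\le j}\pi_lV_l$.

For $j<k$, put $\eta_{jk}=\prod_{j<l<k}(1-\theta_l)$. For any sequence $A$ and $j<N$, let $\mathbb E_jA=\sum_{k>j}\eta_{jk}\theta_kA_k$. This is a convex combination of the $A_k$. Since $\Phi_N$ is affine in each $\theta_j$,

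$$\begin{aligned}\ddot\Phi_N={}&\sum_j\pi_j\ddot V_j+2\sum_{j<N}\eta_j\dot\theta_j(\dot V_j-\mathbb E_j\dot V)+\sum_{j<N}\eta_j\ddot\theta_j(V_j-\mathbb E_jV)\\&-2\sum_{j<k<N}\eta_j\eta_{jk}\dot\theta_j\dot\theta_k(V_k-\mathbb E_kV).\end{aligned}\tag{24}$$

By (21), for $j<k$ we have $|V_k-V_j|\le3\Lambda^2z_j^2$ and $\|\nabla V_k-\nabla V_j\|_1\le c\Lambda^2z_j$. Hence (23), (24) and Lemma 6 give $|\ddot\Phi_N|\lesssim1$ in every direction of $\ell_\infty$-norm one. Polarization proves (b).

For convexity, take the direction $(h,0)$ and put
$$\rho_j=\ddot V_j^{1/2}=(\ddot\Psi_j+2\Lambda^2h_j^2)^{1/2}.$$
Then $\Lambda|h_j|\le\rho_j$, and (20) gives $|\dot V_k-\dot V_j|\le3\Lambda z_j(\rho_j+\rho_k)$ for $j<k$. Substitution into (24) yields

$$\ddot\Phi_N\ge\sum_j\pi_j\rho_j^2-c\beta\sum_{j<N}\pi_j\Big(\rho_j^2+\rho_j\sqrt{1-\theta_j}\ \mathbb E_j\rho\Big).\tag{25}$$

The constant here depends only on $H$. In particular, it does not depend on $\beta$ or $\Lambda$.

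Let $\rho(t)=\rho_k$ for $t\in(\eta_{k+1},\eta_k]$. If $\eta_{j+1}>0$, then
$$\pi_j(1-\theta_j)(\mathbb E_j\rho)^2=\Big(\int_0^{\eta_{j+1}}\rho\Big)^2\int_{\eta_{j+1}}^{\eta_j}\frac{dt}{t^2}.$$
Otherwise, the left side is zero. By Lemma 2, these terms sum to at most $4\sum_j\pi_j\rho_j^2$. Thus (25) gives
$$\ddot\Phi_N\ge(1-3c\beta)\sum_j\pi_j\rho_j^2.$$
We fix $\beta\le1/(3c)$, which proves (a).

Finally, $\theta_jz_j^2\le c\tau^{2\beta}=cN^{-2}$ and $V_N=\Psi$, so $|\Phi_N-\Psi|\le c\Lambda^2/N$. With Lemma 6, this gives $|\Phi_N-\Psi^0|\le1/10$. If $x_{N-1}\le3\tau$, telescoping shows that
$$\Psi^0(x,\mathbf 1)=\int_{x_{N-1}}^1\int_\tau^1G''(a+b)\,db\,da\ge(1-3\tau)^2\log2\ge\tfrac35.$$
Hence $\Phi_N(x,\mathbf 1)\ge1/2$, and (d) follows by antisymmetry. ∎

We can now prove the main result.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $2\le p\le\infty$, $L,R>0$, $n\ge3$ and $M\ge1$. There are a dimension $d\le(nM)^{cn}$ and a simplex $C\subset\ell_p^d$, with $C\times C$ contained in the ball of radius $R$ about the origin, such that for every $(n,M)$-method some $\Phi\in\mathcal S(C,L)$ forces*
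$$\operatorname{Gap}(\text{output})\ge\frac{LR^2}{c\,n^{2/p}(\log n)^c}$$
*with probability at least $1/2$.*

**Proof.** Take the least admissible $K$ with $N\ge n+2$, so that $N\le cn$. Consider the rooted tree of depth $N-1$ in which every nonterminal vertex has $q=\lceil2(nM+1)/\tau\rceil$ children. Its nonroot vertices index the coordinates of $\mathbb R^d$, and $d\le q^N\le(nM)^{cn}$.

Let $C_0$ be the convex hull of the indicator vectors of all paths starting at the root, including the trivial path. These $d+1$ vectors are affinely independent, so $C_0$ is a simplex. The coordinates of each $\xi\in C_0$ are nonnegative, are nonincreasing along paths, and sum to at most one on each level. The set $C_0\times C_0$ lies in the ball of radius $R_0=(2N)^{1/p}$.

For a path $\nu=(\nu_1,\dots,\nu_{N-1})$ of full length, define
$$A_\nu\xi=\big(\tau+(1-\tau)\xi(\nu_j)\big)_{j=1}^{N-1},\qquad\Phi_\nu(\xi,\zeta)=\Phi_N(A_\nu\xi,A_\nu\zeta).$$
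The map $A_\nu$ sends $C_0$ into $\mathcal D$, and its linear part has norm at most one from $\ell_p$ to $\ell_\infty$. By Lemma 9(a,b), $\Phi_\nu\in\mathcal S(C_0,L_0)$ with $L_0\le c(\log n)^c$.

Choose $\nu$ uniformly at random, independently of the method's seed. Simulate the method, answering the queries of round $j$ with the value and gradient of $\Phi^{[j]}(A_\nu\cdot,A_\nu\cdot)$. Regard the output as a query of round $n+1$.

In this simulation, the queries of round $j$ depend only on the seed and on $\nu_1,\dots,\nu_{j-1}$. Given these, $\nu_j$ is uniform among $q$ vertices. For each such query $(\xi,\zeta)$, Markov's inequality gives
$$\mathbb P\{\xi(\nu_j)+\zeta(\nu_j)>2\tau\}\le\frac1{q\tau}.$$
Thus, with probability at least $1/2$, every query of every round $j\le n+1$ has $z_j<4\tau$.

On this event, Lemma 9(c) shows by induction that the simulation coincides with the true run on $\Phi_\nu$. The output has $z_{N-1}\le z_{n+1}<4\tau$. The indicator of $\nu$ belongs to $C_0$ and is mapped to $\mathbf 1$, so Lemma 9(d) gives $\operatorname{Gap}\ge1$. By averaging, some fixed $\nu$ has this property with probability at least $1/2$ over the seed.

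To finish, put $\varrho=R/R_0$, $C=\varrho C_0$ and $\Phi=(L\varrho^2/L_0)\,\Phi_\nu(\cdot/\varrho)$. The lower bound becomes $LR^2/(L_0R_0^2)$. ∎

The theorem has the following consequences.

**Corollary 1.** *Let $E$ be an infinite-dimensional $L^p$ space, $2\le p<\infty$. For $n\ge3$ and $M\ge1$,*
$$\frac{LR^2}{c\,n^{2/p}(\log n)^c}\le\sup_C\ \inf_{(n,M)\text{-methods}}\ \sup_{\Phi\in\mathcal S(C,L)}\mathbb E\operatorname{Gap}\le\frac{96LR^2}{n^{2/p}},$$
*where $C$ ranges over the nonempty closed convex sets with $C\times C$ in the ball of radius $R$ about the origin.*

**Proof.** The space $E$ contains an isometric copy of $\ell_p^d$ that is the range of a projection of norm one. Compose the functions of Theorem 1 with this projection. For the upper bound, run $\lfloor n/2\rfloor\ge n/3$ iterations of Algorithm 1. ∎

**Corollary 2.** *Let $E$ be an infinite-dimensional Banach space, and let $p\in[2,\infty]$ be conjugate to the supremum of the Rademacher types of $E^*$. Then the lower bound of Corollary 1 holds in $E$.*

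**Proof.** By Lemma 3 and duality, there is a linear map $\Pi:E\to\ell_p^d$ of norm at most one under which every $\xi$ has a preimage of norm at most $3\|\xi\|$. Apply Theorem 1 with radius $R/3$. Take the convex hull of such preimages of the vertices of the simplex, and compose the hard functions with $\Pi\times\Pi$. ∎

**Corollary 3.** *Let $0<\gamma\le1$, and replace A3 by $\|F(\mathbf a)-F(\mathbf b)\|_*\le L\|\mathbf a-\mathbf b\|^\gamma$. Then Corollary 1 holds with $R^{1+\gamma}$ and $n^{(1+\gamma)/p}$ in place of $R^2$ and $n^{2/p}$.*

**Proof.** The set $\mathcal D\times\mathcal D$ has $\ell_\infty$-diameter at most one. Hence $\nabla\Phi_\nu$ is $\gamma$-Hölder with constant $L_0$, and we rescale by $L\varrho^{1+\gamma}/L_0$. In the proof of Lemma 4, use $\epsilon_k\le Lt^{1+\gamma}-\kappa\Gamma_kt^p$ and the threshold $L\varrho^{1+\gamma-p}/\kappa$. ∎

## 4. Examples

Two analytical examples, both based on known results, show why the usual hard instances cannot establish Theorem 1.

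**Example 1 (minimization).** Suppose that $\Phi$ does not depend on $y$. The Frank–Wolfe method has error $O(LR^2/n)$ on every compact convex set, in every norm [19]. For $p>2$, the lower bound therefore requires interaction between the players.

**Example 2 (quadratic games).** Let $p=\infty$, let $\mathcal C$ lie in a finite-dimensional cube of radius $R$, and let $F(\mathbf a)=A\mathbf a+F(0)$ with $\|A\|_{\ell_\infty\to\ell_1}\le L$ and $\|F(0)\|_1\le LR$. Diagonal AdaGrad [20] has regret at most
$$cR\,\Big\|\Big(\sum_{k\le n}F(\mathbf a_k)^2\Big)^{1/2}\Big\|_1,$$
where squares and roots are taken coordinatewise. Krivine's form of Grothendieck's inequality ([21], Theorem 1.f.14) states that
$$\Big\|\Big(\sum_k(A\mathbf a_k)^2\Big)^{1/2}\Big\|_1\le cL\,\Big\|\Big(\sum_k\mathbf a_k^2\Big)^{1/2}\Big\|_\infty.$$
The averaged iterate thus has gap $O(LR^2n^{-1/2})$ in every dimension. By Theorem 1, no dimension-free polynomial rate is available for general smooth convex–concave functions on convex subsets of the cube.

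## 5. Conclusions

In infinite-dimensional $L^p$, $2\le p<\infty$, smooth convex–concave problems on general bounded convex sets have optimal rate $n^{-2/p}$, up to a power of $\log n$, when evaluations are made at feasible points. The Bregman extragradient method attains this rate without knowing the Lipschitz constant. Its loss of speed for $p>2$ is therefore inherent already in two-player zero-sum games. Other Bregman functions, randomization and parallel evaluations cannot improve the exponent.

Our proof does not determine the exact logarithmic factor. It also does not show whether the exponential dimension of the hard feasible sets can be reduced.

## References

1. Blum, E.; Oettli, W. From optimization and variational inequalities to equilibrium problems. *Math. Stud.* **1994**, *63*, 123–145.
2. Korpelevich, G.M. The extragradient method for finding saddle points and other problems. *Ekon. Mat. Metody* **1976**, *12*, 747–756.
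3. Nemirovski, A. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.* **2004**, *15*, 229–251.
4. Stonyakin, F.; Gasnikov, A.; Dvurechensky, P.; Alkousa, M.; Titov, A. Generalized Mirror Prox for monotone variational inequalities: Universality and inexact oracle. arXiv:1806.05140.
5. Bach, F.; Levy, K.Y. A universal algorithm for variational inequalities adaptive to smoothness and noise. In *Proceedings of COLT*, 2019.
6. Eskandani, G.Z.; Raeisi, M.; Rassias, T.M. A hybrid extragradient method for solving pseudomonotone equilibrium problems using Bregman distance. *J. Fixed Point Theory Appl.* **2018**, *20*, 132.
7. Bokodisa, A.T.; Jolaoso, L.O.; Aphane, M. A parallel hybrid Bregman subgradient extragradient method for a system of pseudomonotone equilibrium and fixed point problems. *Symmetry* **2021**, *13*, 216.
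8. Nemirovsky, A.S. Information-based complexity of linear operator equations. *J. Complex.* **1992**, *8*, 153–175.
9. Ouyang, Y.; Xu, Y. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.* **2021**, *185*, 1–35.
10. Guzmán, C.; Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *J. Complex.* **2015**, *31*, 1–14.
11. Diakonikolas, J.; Guzmán, C. Lower bounds for parallel and randomized convex optimization. *J. Mach. Learn. Res.* **2020**, *21*(5), 1–31.
12. Loginov, T.; Gasnikov, A.; Dorn, Y.; Shestakov, A.; Tupitsa, N.; Osmanov, O.; Dvinskikh, D. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.
13. Li, Y.; Zhang, H.; Zhang, C.; Wu, W.; Zheng, C.; Fang, C.; Li, H.; Lin, Z. Near-optimal higher-order oracle complexity for convex–concave minimax optimization. arXiv:2609.28246.
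14. Nemirovsky, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, NY, USA, 1983.
15. Carmon, Y.; Duchi, J.C.; Hinder, O.; Sidford, A. Lower bounds for finding stationary points I. *Math. Program.* **2020**, *184*, 71–120.
16. Hardy, G.H.; Littlewood, J.E.; Pólya, G. *Inequalities*, 2nd ed.; Cambridge University Press: Cambridge, UK, 1952.
17. Maurey, B.; Pisier, G. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Stud. Math.* **1976**, *58*, 45–90.
18. de Rooij, S.; van Erven, T.; Grünwald, P.D.; Koolen, W.M. Follow the leader if you can, hedge if you must. *J. Mach. Learn. Res.* **2014**, *15*, 1281–1316.
19. Jaggi, M. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. In *Proceedings of ICML*, 2013.
20. Duchi, J.; Hazan, E.; Singer, Y. Adaptive subgradient methods for online learning and stochastic optimization. *J. Mach. Learn. Res.* **2011**, *12*, 2121–2159.
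21. Lindenstrauss, J.; Tzafriri, L. *Classical Banach Spaces II*; Springer: Berlin, Germany, 1979.
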